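\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,total={6.7in,9in}]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\U}{\mathcal U}
\newcommand{\K}{\mathcal K}
\newcommand{\N}{\mathcal N}
\newcommand{\W}{\mathcal W}
\newcommand{\kk}{\langle k\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\sv}{\mathsf s}

\begin{document}
\title{The curse of dimensionality for tensor train feedback laws\\ in POD coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feedback laws for nonlinear PDEs are often computed by projecting the state onto a Proper Orthogonal Decomposition (POD) basis and storing the control, or the value function, as a Tensor Train (TT) in the reduced coordinates. We prove that this format can require exponentially large ranks even when the POD eigenvalues decay at an arbitrarily high algebraic rate.

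The example is the two-dimensional Allen--Cahn equation with one spatially uniform input, a quadratic finite horizon cost in an explicit parameter range, and a truncated Gaussian initial field. The support of the field contains a shock, that is, a state with two optimal controls. Mean square error $\eps$ in the value function or in the feedback then requires rank at least $\exp(\eps^{-c})$. So does expected excess cost $\eps$ for sampled controls. The bound holds for every reduced dimension, every tree tensor format and every linear reduction whose correlation matrix has condition number at most $\eps^{-c}$. This includes Statistical POD with enough samples and with the initial states among the snapshots. For general smooth actuators and targets, every regular shock inside the support forces the same bound in Karhunen--Lo\`eve coordinates. For a fixed number of sampling times, polynomial size is recovered by storing the cost instead of its minimizer, or by using strongly correlated coordinates.
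\end{abstract}

\section{Introduction}
Optimal feedback for a nonlinear evolution equation is determined by a Hamilton--Jacobi--Bellman (HJB) equation on an infinite-dimensional state space. Two kinds of compression are used to make it computable. Model order reduction replaces the state by a few linear coordinates \cite{KVX}. Polynomial and low-rank tensor formats then represent functions of these coordinates without a full grid \cite{KK,DKK,OSS,ESS}. The Statistical POD (SPOD) method of Dolgov, Kalise and Saluzzi \cite{DKS} combines the two. It extracts a basis from optimally controlled trajectories with random data, and approximates a reduced feedback law by a Tensor Train (TT).

The error analysis in \cite{DKS} concerns the projection. Higher accuracy needs more coordinates, so the method avoids the curse of dimensionality only if the TT ranks grow moderately as well. Rank bounds are known for quadratic value functions under structural assumptions \cite{DKK,GBSR} and for weakly correlated Gaussian functions \cite{RDGS}. For holomorphic functions of coordinates of sufficiently fast decreasing size, polynomial bounds follow from sparse polynomial approximation \cite{CCS,CD}. None of these results applies at a \emph{shock}, where the optimal control is not unique, the value function has a kink and the feedback jumps. Nonuniqueness is common in nonlinear tracking problems \cite{CH}. In the other direction, exponential lower bounds are known for worst-case functionals of finite smoothness \cite{LS}, but these are constructed for the purpose. They leave open whether the feedback of an ordinary parabolic control problem has small ranks in a well chosen basis.

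We answer this question negatively for the Allen--Cahn equation, a standard test problem for HJB solvers \cite{KK,DKK}. On the two-dimensional torus, with a spatially uniform input and in an explicit range of cost parameters, a single shock forces ranks of order at least $\exp(\eps^{-c})$ at accuracy $\eps$. The basis, its size, the ordering of the variables and the cores may all depend on $\eps$. The only restriction is that the reduced coordinates are not too strongly correlated. For arbitrary smooth actuators and targets, we prove the same bound in Karhunen--Lo\`eve coordinates whenever a regular shock lies inside the ensemble. To our knowledge, these are the first exponential rank bounds for the optimal feedback of a smooth parabolic control problem. They concern the format itself: for sampled controls, the same problem has near-optimal controllers of polynomial size.

The mechanism is geometric. A shock is an analytic hypersurface of the state space, and its curvature couples high-frequency modes. We show that in two space dimensions no balanced, well-conditioned splitting of the variables removes this coupling. We then show that the rank is exponential in the number of coupled directions. The first step is in the spirit of Voiculescu's obstructions to diagonalization modulo the trace class \cite{Voi}. The second adapts the discrepancy method of communication complexity \cite{CG,LeeS}.

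Section 2 sets up the problem and Section 3 states the results. Section 4 constructs a shock and computes its curvature. Section 5 converts curvature into rank, and Section 6 completes the lower bounds. Section 7 constructs the controllers of polynomial size.

\section{Background}
\subsection{Optimal control with a random initial condition}
Let $\mathbb T=(\R/2\pi\Z)^2$ carry the normalized measure, and put $e_k(\xi)=e^{ik\cdot\xi}$ and $\kk=1+|k|$. Let $(\phi_k)_{k\in\Z^2}$ be the real orthonormal Fourier basis, with $\phi_0=1$ and with $\phi_{\pm k}$ the cosine and sine of frequency $\pm k$. We write $x_k=(x,\phi_k)$, and $\A$ for the Wiener algebra with norm $\|x\|_\A=\sum_k|x_k|$.

Given $\nu,\delta,T>0$ and $b,y_d\in C^\infty(\mathbb T)$, consider
\begin{align}
\partial_ty&=\nu\Delta y+f(y)+b\,u(t),\qquad y(0)=x,\qquad f(y)=y-y^3,\label{state}\\
J(x,u)&=\frac12\int_0^T\big(\|y(t)-y_d\|_{L^2}^2+\delta u(t)^2\big)\,dt,\qquad V(x)=\min_{u\in\U}J(x,u).\label{cost}
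\end{align}
The control space $\U$ is either $L^2(0,T)$ or the space $\U_{n_t}$ of \emph{sampled controls}, which are constant on each of $n_t$ equal intervals.

We use the following standard facts. By the maximum principle and parabolic smoothing, \eqref{state} has a global solution in $\A$. At any fixed positive time it is bounded in every Sobolev norm, uniformly for bounded $(x,u)$. On bounded sets $J$ is Lipschitz in $x$, and its tracking term is weakly continuous in $u$. Thus minimizing sequences have strongly convergent subsequences. By the implicit function theorem, $J$ is holomorphic on a complex neighbourhood of $\A\times\U$. Finally $D_xJ=p(0)$, where
\begin{equation}\label{adj}
-\partial_tp=\nu\Delta p+f'(y)p+y-y_d,\qquad p(T)=0,
\end{equation}
and an optimal control is the orthogonal projection of $-(b,p(\cdot))/\delta$ onto $\U$. The \emph{optimal feedback} $u^*(x)$ at time zero is the initial value of a measurably selected optimal control.

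As in \cite{DKS}, the initial condition is a random Fourier series with algebraic decay:
\begin{equation}\label{ens}
x=\bar x+\sigma\sum_{k\in\Z^2}\kk^{-\gamma}\mu_k\phi_k,\qquad \bar x\in\R,\quad\sigma>0,\quad\gamma>3.
\end{equation}
The $\mu_k$ are independent standard normal variables conditioned on $|\mu_k|\le\kk$. We write $\PP$ and $\E$ for this law and its expectation. Its support $\K$ is compact in $\A$, and the $x_k$ are its Karhunen--Lo\`eve (KL) coordinates. A point of $\K$ is \emph{inner} if $\sup_k|\mu_k|/\kk<1$.

A state $x_0\in\A$ is a \emph{regular shock} if $J(x_0,\cdot)$ has exactly two minimizers $u_\pm\in\U$, both with coercive Hessian, and
\[
u_+(0)\ne u_-(0),\qquad [p]:=p_+(0)-p_-(0)\ne0 .
\]

\subsection{Linear reduction and tensor surrogates}
A \emph{linear reduction} is a map $z(x)=((x,\psi_i))_{i=1}^\ell$ with linearly independent $\psi_i\in L^2(\mathbb T)$. We denote by $\kappa$ the spectral condition number of the correlation matrix of $z$ under $\PP$. Uncorrelated coordinates have $\kappa=1$.

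Take a binary tree with leaves $1,\dots,\ell$, and identify each node with the set of leaves below it. A function $F:\R^\ell\to\R$ has \emph{rank at most $R\ge1$} on this tree if for every node $I$ other than a leaf
\begin{equation}\label{sep}
F(z)=\sum_{\alpha=1}^RF_\alpha(z_I)\,\widetilde F_\alpha(z_{I^c})
\end{equation}
with Borel factors. This covers functional tensor trains $F^{(1)}(z_1)\cdots F^{(\ell)}(z_\ell)$ with matrices of size at most $R$, in any order of the variables, and hierarchical Tucker formats \cite{Hac}. It also covers sums of $R$ products of univariate functions, such as sparse polynomials and expansions in isotropic Gaussian kernels.

We call $F$ \emph{$\eps$-accurate} if at least one of the following holds:
\begin{enumerate}
\item[(i)] $\E|F(z(x))-V(x)|^2\le\eps$;
\item[(ii)] $\E|F(z(x))-u^*(x)|^2\le\eps$;
\item[(iii)] $\U=\U_{n_t}$, and some controller that applies $F(z(x))$ on the first sampling interval has expected excess cost $\E[J-V]\le\eps$.
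\end{enumerate}
In (iii) the later control values are unrestricted, and $F$ may be obtained by any method.

Constants $c,C>0$ may change between lines. They depend on the data of \eqref{state}--\eqref{ens}, including $\U$, but never on $\eps$, the reduction, the tree or $F$.

\section{Rank bounds for reduced feedback laws}
\begin{theorem}\label{main}
Let $b=y_d=1$ and $\delta>32$. For all but countably many $T\in(\sqrt{2\delta},\delta/4)$, the following holds for $\U=L^2(0,T)$, and for $\U=\U_{n_t}$ with any sufficiently large fixed $n_t$.

There is a constant state $s_0\in(-1,0)$ that is a regular shock. Suppose that $|\bar x-s_0|<\sigma$, as is the case for $\bar x=0$ and $\sigma\ge1$. Then there are $c,\eps_0>0$ such that, for $\eps<\eps_0$, for every linear reduction with $\kappa\le\eps^{-c}$ and for every tree, any $\eps$-accurate $F$ has rank
\[
R\ge\exp(\eps^{-c}).
\]
\end{theorem}

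The symmetry of this example is needed to treat arbitrary bases. In KL coordinates it can be dropped.

\begin{theorem}\label{general}
Let $b,y_d\in C^\infty(\mathbb T)$, $\delta,T>0$ and $\U$ be arbitrary, and suppose that some inner point of $\K$ is a regular shock. Then there are $c,\eps_0>0$ such that, for $\eps<\eps_0$, every $\eps$-accurate function of finitely many KL coordinates has rank at least $\exp(\eps^{-c})$ on every tree.
\end{theorem}

The next proposition shows that Theorem \ref{main} applies to SPOD.

\begin{prop}\label{spod}
Fix snapshot times $0=t_1<\dots<t_M\le T$. Let $G_N$ be the average of $y(t_j)\otimes y(t_j)$ over these times and over $N$ independent optimal trajectories, and let $G=\E G_N$. Then $\lambda_\ell(G)\asymp\ell^{-\gamma}$. The $\ell$ leading eigenvectors of $G$ define a reduction with $\kappa\le C$. With probability at least $1-C\ell^{2\gamma}/N$, so do those of $G_N$. Here the constants also depend on the snapshot times.
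\end{prop}
\begin{proof}
The covariance $\Sigma$ of $x$ is diagonal, with entries comparable to $\kk^{-2\gamma}$. The initial snapshot gives $G\succeq\Sigma/M$. The mean $\bar x$ and the later snapshots are bounded in $H^\gamma$, so $G\preceq C\Sigma$. This gives the eigenvalue estimate. It also shows that a $G$-orthonormal system has a covariance matrix between $cI$ and $CI$, so that $\kappa\le C$.

Since $\E\|G_N-G\|_{HS}^2\le C/N$, we have $\|G_N-G\|\le\lambda_\ell(G)/4$ with the stated probability. On the leading $\ell$-dimensional eigenspace of $G_N$ we then have $|((G-G_N)\psi,\psi)|\le\frac13(G_N\psi,\psi)$. The same argument applies on that space.
\end{proof}

The exponential cost is due to the format. In the next theorem a controller is \emph{$\eps$-optimal} if its closed-loop cost is at most $V(x)+\eps$ for every $x\in\K$.

\begin{theorem}\label{upper}
Let $\U=\U_{n_t}$ with $n_t$ fixed, let the other data be arbitrary, and let $a>2/(\gamma-3)$. For small $\eps$ there are $\eps$-optimal controllers of each of the following forms, with one tensor train for each sampling time.
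\begin{enumerate}
\item[(a)] The tensor train depends on $O(\eps^{-a})$ KL coordinates and on the remaining control values. Its ranks and polynomial degrees are $O(\eps^{-a})$. The controller minimizes it over a grid of $O(\eps^{-n_t})$ control sequences.
\item[(b)] The control is a tensor train in the coordinates of an $L^2$-orthonormal system. Its cores are piecewise constant, and $\ell$, $\kappa$, the ranks and the numbers of pieces are at most $\eps^{-C}$.
\item[(c)] The control is a tensor train in KL coordinates, of rank at most $\exp(\eps^{-C})$.
\end{enumerate}
\end{theorem}

Thus, for sampled controls, the lower bounds are sharp up to the value of $c$. By (b), the hypothesis $\kappa\le\eps^{-c}$ cannot be replaced by orthonormality of the basis, or by an arbitrary polynomial bound on $\kappa$.

\begin{remark}
The law $\PP$ is a Gaussian law conditioned on an event of positive probability, and the two covariances are comparable. Hence Theorems \ref{main} and \ref{general} also hold when errors and $\kappa$ are measured in the untruncated Gaussian law.
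\end{remark}

\section{The geometry of a shock}
\subsection{Local structure}
\begin{lemma}\label{local}
A regular shock $x_0$ has a neighbourhood $\N\subset\A$ on which there are analytic maps $u_\pm(x)$ such that, with $V_\pm(x)=J(x,u_\pm(x))$,
\begin{equation}\label{growth}
J(x,u)\ge\min_\pm\big(V_\pm(x)+c\|u-u_\pm(x)\|^2\big)\qquad\text{for all }x\in\N,\ u\in\U.
\end{equation}
\end{lemma}
\begin{proof}
The implicit function theorem continues the two critical points. For $x$ near $x_0$, the function $J(x,\cdot)$ is uniformly convex on two fixed balls around $u_\pm(x_0)$, which gives \eqref{growth} there. Outside these balls $J(x_0,\cdot)\ge V(x_0)+c$, by compactness of minimizing sequences. For bounded $u$ this gap persists for $x$ near $x_0$. For large $u$, use $J\ge\delta\|u\|^2/2$.
\end{proof}

Put $g=V_+-V_-$, so that $Dg(x_0)=[p]$. Choose $k_*$ with $([p],\phi_{k_*})\ne0$. Write $x=(s,w)$, where $s=x_{k_*}$ and $w=x-s\phi_{k_*}$, and write $x_0=(s_0,w_0)$. After shrinking $\N$, the set $\{g=0\}$ is a graph $s=\Gamma(w)$ consisting of regular shocks. The function $\Gamma$ is holomorphic and bounded on a complex ball $\|w-w_0\|_\A<3\rho$. Let
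\[
d(x)=s-\Gamma(w),
\]
and label the branches so that $+$ is optimal where $d>0$. On $\N\setminus\{d=0\}$, both $F^*=V$ and $F^*=u^*$ have the form
\begin{equation}\label{jump}
F^*=F_-+\mathbf 1_{d>0}\,(F_+-F_-),\qquad F_+-F_-=j(w)\,d^{\,r}+O(|d|^{r+1}).
\end{equation}
Here $F_\pm$ are analytic with bounded derivatives up to order three, and $j$ has constant sign with $|j|\ge c$. The order is $r=1$ for $V$ and $r=0$ for $u^*$. For $\U=L^2$, analyticity of the feedback branches follows from $u_\pm(x)(0)=-DV_\pm(x)[b]/\delta$.

\begin{lemma}\label{reduce}
If $F$ is $\eps$-accurate with $\eps\le1$, then $\E[\mathbf 1_\N|F-F^*|^2]\le C\sqrt\eps$ for $F^*=V$ or for $F^*=u^*$.
\end{lemma}
\begin{proof}
Only case (iii) needs proof. Let $e(x)$ be the excess cost. By \eqref{growth}, either $e\ge c|F-u^*|^2$, or $e\ge|g|+c|F-v|^2$, where $v$ is the initial control of the non-optimal branch. Since $|g|\ge c|d|$ and $v-u^*$ is bounded, in both cases
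\[
|F-u^*|^2\le C\big(e/h+\mathbf 1_{|d|\le h}\big),\qquad 0<h\le1 .
\]
The coordinate $s$ is independent of $w$ and has a bounded density, so $\PP(\N\cap\{|d|\le h\})\le Ch$. Take $h=\sqrt\eps$.
\end{proof}

\subsection{Existence}
The genericity part of the next proof is classical in the calculus of variations; see \cite{CS}.

\begin{lemma}\label{exist}
For the data $b,y_d,\delta,T,\U$ of Theorem \ref{main}, some constant $s_0\in(-1,0)$ is a regular shock.
\end{lemma}
\begin{proof}
For a constant initial state $s$, \eqref{state} is the scalar equation $y'=f(y)+u$. Let first $\U=L^2(0,T)$. Along an extremal $u=-p/\delta$, and $\mathcal H(y,p)=\frac12(y-1)^2+pf(y)-p^2/(2\delta)$ is conserved.

\emph{Two minimizers.} An extremal with $y(T)=0$ satisfies
\[
(y')^2=f(y)^2+(y^2-2y)/\delta,\qquad y'(T)=0,\qquad y''(T)=-1/\delta .
\]
Hence $y<0$ and $y'\ge\sqrt{2|y|/\delta}$ on $[0,T)$, so $y(0)\le-T^2/(2\delta)<-1$. Thus no optimal trajectory from $s\in[-1,0]$ ends at $0$.

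From $s=-1$, the zero control costs $2T$. Since $(y'-f)^2\ge-4fy'$, reaching $0$ costs at least $-2\delta\int_{-1}^0f=\delta/2>2T$. So all optimal trajectories from $-1$ end below $0$. From $s=0$, replacing $y$ by $|y|$ lowers the cost unless $y\ge0$, so all optimal trajectories end above $0$. The initial states having a minimizer that ends below $0$, and those having one that ends above $0$, form two closed sets covering $[-1,0]$. They meet at some $s_0\in(-1,0)$.

\emph{Nondegeneracy.} Let $X(\zeta,T)$, $P(\zeta,T)$ and $W(\zeta,T)$ be the initial state, initial costate and cost of the extremal with $(y,p)(T)=(\zeta,0)$. They are analytic where defined, and $W_\zeta=PX_\zeta$. The Hessian of $J$ at a minimizer is nonnegative and equals $\delta I$ plus a compact operator. Its kernel consists of the Jacobi fields whose state vanishes at $0$ and whose costate vanishes at $T$. So it is coercive unless $X_\zeta=0$.

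Where $X_\zeta=0$ we have $X_{\zeta T}=P_\zeta/\delta\ne0$. This set is therefore covered by countably many analytic graphs $T=T_c(\zeta)$. Exclude the countably many critical values of the functions $T_c$. If a minimizer lies on such a graph, we may then invert $T_c$ locally to obtain $\zeta(\cdot)$. Since $X_\zeta=W_\zeta=0$ on the graph, the curve $y(t)=X(\zeta(T-t),T-t)$ is a trajectory with control $-P/\delta$. Its cost on $[0,h]$ is $W(\zeta(T),T)-W(\zeta(T-h),T-h)$. Continue it by the extremal ending at $\zeta(T-h)$. The result is a minimizer, hence an extremal. It has the same initial state and costate as the original one but a different endpoint, which is impossible.

\emph{No third minimizer.} The nondegenerate extremals lie on countably many analytic branches with costs $V_i(s,T)$ and gradients $(P_i,\mathcal H(s,P_i))$. Distinct extremals from the same point have distinct $P_i$, and three points on a parabola are affinely independent. Thus ties between three distinct extremals are isolated for each triple of branches. Excluding countably many more $T$ leaves exactly two minimizers at $s_0$. Their initial costates, and hence their initial controls, differ.

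\emph{Sampled controls.} Apply Lemma \ref{local} to the shock just found. For large $n_t$ and $s$ near $s_0$, the restriction of $J(s,\cdot)$ to $\U_{n_t}$ has exactly one local minimizer in each of the two balls, and no global minimizer outside them. These minimizers are nondegenerate and converge to $u_\pm(s)$ uniformly in $s$. The difference of their costs converges uniformly to $g$, which changes sign at $s_0$. It therefore has a zero tending to $s_0$. The costates converge uniformly, and the first control value is the average of $-p/\delta$ over the first interval. So both stay distinct.
\end{proof}

\subsection{Curvature at high frequencies}
\begin{lemma}\label{curv}
Let the regular shock $x_0$ be a trigonometric polynomial. For $|k|,|l|\ge L\ge1$,
\begin{equation}\label{D2}
D^2g(x_0)[e_k,e_l]=\frac{-6\int_{\mathbb T}[p]\,x_0\,e_ke_l}{\nu(|k|^2+|l|^2)}+O(L^{-4}).
\end{equation}
If $b,y_d$ and $x_0$ are constant, then for $k+l+q=0$ and $|k|,|l|,|q|\ge L$,
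\begin{equation}\label{D3}
D^3g(x_0)[e_k,e_l,e_q]=\frac{-6[p]}{\nu(|k|^2+|l|^2+|q|^2)}+O(L^{-4}).
\end{equation}
\end{lemma}
\begin{proof}
Fix a branch. Its control is bounded, so $y$ and $p$ are smooth in space and Lipschitz in time. Let $y_k$ and $y_{kl}$ be the first and second derivatives of $y$ with respect to $x$ in the directions $e_k,e_l$. Duhamel's formula and Gronwall's inequality give
\[
\|y_k(t)-e^{-\nu|k|^2t}e_k\|_\infty\le CL^{-2},\qquad \int_0^T\|y_k\|_\infty\,dt\le CL^{-2},\qquad\|y_{kl}(t)\|_\infty\le CL^{-2}.
\]
Put $\omega=1+pf''(y)$. By \eqref{adj},
\begin{align*}
J_{xx}[e_k,e_l]&=\iint\omega\,y_ky_l,\\
J_{xxx}[e_k,e_l,e_q]&=\iint\big(-6p\,y_ky_ly_q+\omega(y_{kl}y_q+y_{kq}y_l+y_{lq}y_k)\big).
\end{align*}
The terms containing second derivatives of $y$ are $O(L^{-4})$. In the others, replace each $y_k$ by $e^{-\nu|k|^2t}e_k$, freeze the coefficient at $t=0$ and extend the time integral to infinity. Each step costs $O(L^{-4})$. Subtracting the two branches gives the right-hand sides of \eqref{D2} and \eqref{D3}.

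It remains to account for the dependence of $u_\pm$ on $x$. We have $D^2V_\pm=J_{xx}-J_{xu}J_{uu}^{-1}J_{ux}$. Moreover $J_{xu}[e_k,v]=\iint\omega\,y_k\,D_uy[v]=O(L^{-2}\|v\|)$. This proves \eqref{D2}. For constant data, $u_\pm(x)$ is invariant under translations of $x$, so $Du_\pm(x_0)$ vanishes on functions $w$ of mean zero. Hence $V_\pm(x_0+w)=J(x_0+w,u_\pm(x_0))+O(\|w\|_\A^4)$, which proves \eqref{D3}.
\end{proof}

\section{From curvature to rank}
In this section $x_0$ is a regular shock that is both a trigonometric polynomial and an inner point of $\K$.

\subsection{A Gaussian measure near the shock}
Choose $\iota>0$ such that the parameters of $x_0$ in \eqref{ens} satisfy $|\mu_k|\le(1-4\iota)\kk$. Let $\theta$ be a smooth probability density supported in a short interval around $s_0$, and equal to a positive constant near $s_0$. For $i=1,2,3$ put
\[
\W_i=\{w:\ \|w-w_0\|_\A\le i\rho',\quad|w_k-w_{0,k}|\le i\iota\sigma\kk^{1-\gamma}\text{ for all }k\}.
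\]
We take the interval, and then $\rho'<\rho/3$, so small that two properties hold for $w\in\W_3$. First, $(s,w)\in\N\cap\K$ for $s$ in a fixed neighbourhood of $\operatorname{supp}\theta$. Second, $\theta=\theta(s_0)$ within a fixed distance of $\Gamma(w)$.

For small $\vartheta>0$ define
\[
S\phi_k=\sigma_k\phi_k,\qquad \sigma_k=\begin{cases}\vartheta\sigma\kk^{-\gamma},&|k|\le1/\vartheta,\\ \sigma\kk^{-\gamma},&|k|>1/\vartheta.\end{cases}
\]
The operator $S:L^2\to\A$ is bounded. From now on $\mu=(\mu_k)_{k\ne k_*}$ is an \emph{untruncated} standard normal sequence, and $\Pr$ and $\mathrm E$ refer to auxiliary randomness. As $\vartheta\to0$ we have $\sum_k\kk\sigma_k\to0$. By Markov's inequality and Gaussian tail bounds, we can fix $\vartheta$ such that
\begin{equation}\label{small}
\Pr\Big\{3\sum_k\kk\sigma_k|\mu_k|<\rho\ \text{ and }\ w_0+S\mu\in\W_1\Big\}\ge0.99 .
\end{equation}
The law of $w_0+S\mu$ differs in only finitely many coordinates from the Gaussian law underlying \eqref{ens}. Consequently
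\begin{equation}\label{dom}
ds\otimes\operatorname{law}(w_0+S\mu)\le C\,\PP\qquad\text{on }\K .
\end{equation}

The next lemma transfers a lower bound from one smooth state to typical random states, with an exponent that does not depend on any dimension.

\begin{lemma}\label{remez}
Let $\Delta$ be holomorphic on $\{\|w\|_\A<\rho\}$ with $|\Delta|\le1$. With probability at least $0.9$, $S\mu$ lies in this ball and $|\Delta(S\mu)|\ge|\Delta(0)|^{C_0}$. Here $C_0$ is an absolute constant.
\end{lemma}
\begin{proof}
Assume $\Delta(0)\ne0$. Put $r_k(\lambda)=1-(2\kk)^{-\lambda}$. Then $r_k(0)=0$, and $|r_k(\lambda)|\le3\kk$ for $\operatorname{Re}\lambda>-1$. On the event \eqref{small}, the function
\[
h(\lambda)=\Delta\Big(\sum_k\sigma_kr_k(\lambda)\mu_k\phi_k\Big)
\]
is holomorphic and bounded by one on this half-plane, and $h(0)=\Delta(0)$. Therefore
\[
\int_{10}^{11}\log\frac1{|h(\lambda)|}\,d\lambda\le C_1\log\frac1{|h(0)|}
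\]
with $C_1$ absolute. Indeed, $\log(1/|h|)$ is a nonnegative harmonic function plus a sum of Green functions. Harnack's inequality treats the harmonic part and the poles outside a fixed compact neighbourhood of $[0,11]$. For poles inside it, the integral of the Green function is bounded above and its value at $0$ is bounded below.

By Markov's inequality and Fubini's theorem, there is a deterministic $\lambda\in[10,11]$ such that $|h(\lambda)|\ge|\Delta(0)|^{100C_1}$ with probability at least $0.98$. The law of $(r_k(\lambda)\mu_k)_k$ has density at most $\prod_kr_k(\lambda)^{-1}<1.01$ with respect to the law of $\mu$. The claim follows.
\end{proof}

\subsection{The rank estimate}
A bounded real idempotent $\Pi$ on $L^2$ is \emph{adapted} to a node $I$ if, for every $h$, adding $S\Pi h$ to $x$ changes only $z_I$, and adding $S(1-\Pi)h$ changes only $z_{I^c}$. Let $H(x)$ be the symmetric operator on $L^2$ associated with the form $D^2g(x)[S\cdot,S\cdot]$. We write $\sv_1\ge\sv_2\ge\dots$ for singular values. For a large integer $K$ put
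\[
n=\lceil K^{1/2}\rceil,\qquad\beta=K^{1/20}.
\]

\begin{prop}\label{rank}
For each $A>0$ there are $B$ and $K_0$ such that the following holds for $K\ge K_0$. Let $\Pi$ be adapted to $I$, with $\|\Pi\|\le\beta$. Suppose that some $x_*=(\Gamma(w_*),w_*)$ satisfies
\begin{equation}\label{hyp}
\|S^{-1}(w_*-w_0)\|_{L^2}\le1/K,\qquad \sv_n\big(\Pi^*H(x_*)(1-\Pi)\big)\ge K^{-A}.
\end{equation}
If $F$ satisfies \eqref{sep} at $I$ and $\E[\mathbf 1_\N|F-F^*|^2]\le K^{-B}$, then $R\ge\exp(c\sqrt K)$.
\end{prop}

\begin{proof}
\emph{Step 1: the coupling is present at typical points.} Differentiate $g(\Gamma(w),w)=0$ twice. This shows that $D^2d$ equals $D^2g/\partial_sg$ on the shock, up to a form of rank at most two. Put $n'=n-2$. By \eqref{hyp} there are isometries $U,U':\R^{n'}\to L^2$ such that the matrix $M(w)$ defined by
\[
a\cdot M(w)a'=D^2d(w)\big[S\Pi Ua,\ S(1-\Pi)U'a'\big]
\]
has all singular values at least $cK^{-A}$ at $w_*$. On the complex ball $\|w-w_0\|_\A<2\rho$, the norm and Lipschitz constant of $M$ are at most $C\beta^2\le K$.

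Apply Lemma \ref{remez} to $\Delta(w)=\det(M(w_*+w)/K)$, for which $|\Delta(0)|\ge K^{-(A+2)n'}$. If a matrix of order $n'$ has norm at most one, its singular value of index $n''=\lceil n'/2\rceil$ is at least $|\det|^{2/n'}$. Also, by \eqref{hyp}, the laws of $w_*+S\mu$ and $w_0+S\mu$ differ by at most $1/K$ in total variation. Hence, with $\eta=K^{-2C_0(A+2)}$,
\begin{equation}\label{typ}
\Pr\big\{w_0+S\mu\in\W_1,\quad\sv_{n''}(M(w_0+S\mu))\ge2\eta\big\}\ge0.8 .
\end{equation}

\emph{Step 2: independent perturbations of the two groups of variables.} Put $t=\eta K^{-7}$ and $\tau=1/(t^2\eta)$. Let $a,a'$ be independent standard normal vectors in $\R^{n'}$, and let
\[
Z=t\big(\Pi Ua+(1-\Pi)U'a'\big),\qquad SZ=(Z_s,Z_w).
\]
The covariance of $Z$ has norm less than one. So there is an independent Gaussian element $\bar w$ such that $w=\bar w+Z_w$ has the law of $w_0+S\mu$. Let $\bar s$ be independent of all these, with density $\theta$, and put
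\[
x=(s,w)=(\bar s,\bar w)+SZ .
\]
Consider the event
\[
\mathcal E=\{\bar w\in\W_2,\quad \sv_{n''}(M(\bar w))\ge\eta,\quad |a|\le K,\quad |a'|\le K\}.
\]
If $|a|,|a'|\le K$, then $\|Z\|\le tK^2$, and moving $w$ by $Z_w$ changes $M$ by at most $CtK^3\le\eta$. Thus \eqref{typ} gives $\Pr(\mathcal E)\ge1/2$. On $\mathcal E$ we have $w\in\W_3$ and $x\in\N\cap\K$. By \eqref{dom}, the law of $x$ restricted to $\mathcal E$ is at most $C\PP$.

Let $\tilde d$ be the second order Taylor polynomial of $d$ at $(\bar s,\bar w)$, evaluated at $x$. The difference $\tilde d-d(x)$ does not depend on $\bar s$. On $\mathcal E$ it satisfies
\begin{equation}\label{phase}
\tau|\tilde d-d(x)|\le C\tau t^3K^6=C/K .
\end{equation}
For fixed $(\bar s,\bar w)$, the quantity $\tilde d$ is $t^2a\cdot M(\bar w)a'$ plus a function of $a$ plus a function of $a'$.

Take a smooth probability density $\chi$ supported in $[1,2]$, and define
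\[
\Psi(v)=\int\chi(\omega)e^{i\omega v}\,d\omega,\qquad \mathcal I(F)=\mathrm E\big[\mathbf 1_{\mathcal E}\,F\,\Psi(\tau\tilde d)\big].
\]
Then $\Psi$ is a Schwartz function with vanishing moments, whereas for $r=0,1$
\[
\int_0^\infty v^r\Psi(v)\,dv=i^{r+1}\int\chi(\omega)\omega^{-r-1}\,d\omega\ne0 .
\]

\emph{Step 3: the test detects the shock.} Fix $(\bar w,a,a')$ in $\mathcal E$ and integrate \eqref{jump} over $\bar s$. The smooth part $F_-$ contributes $O(\tau^{-3})$, by the vanishing moments. By \eqref{phase} and the substitution $v=\tau d$, the other part contributes
\[
\tau^{-r-1}\Big(\theta(s_0)j(w)\int_0^\infty v^r\Psi(v)\,dv+O(1/K)\Big).
\]
Since $j$ has constant sign, $|\mathcal I(F^*)|\ge c\tau^{-2}$. As $\tau$ is a fixed power of $K$, we may choose $B$ with $K^{-B/2}=\tau^{-3}$. Then $|\mathcal I(F)-\mathcal I(F^*)|\le C\tau^{-3}$, and so
\begin{equation}\label{low}
|\mathcal I(F)|\ge c\tau^{-2},\qquad \mathrm E[\mathbf 1_{\mathcal E}F^2]\le C .
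\end{equation}

\emph{Step 4: the test is small on functions of low rank.} Fix $(\bar s,\bar w)$ with $\bar w$ as in $\mathcal E$, and fix $\omega\in[1,2]$. Let $\mathcal T$ be the integral operator on Gaussian $L^2(\R^{n'})$ with kernel $(a,a')\mapsto e^{i\omega\tau\tilde d}$. If $\tilde a,\tilde a'$ are independent copies of $a,a'$, then
\[
\|\mathcal T\|^4\le\operatorname{tr}(\mathcal T^*\mathcal T)^2=\mathrm E\,e^{i\omega(a-\tilde a)\cdot M(\bar w)(a'-\tilde a')/\eta}=\prod_i\Big(1+\frac{4\omega^2\sv_i(M(\bar w))^2}{\eta^2}\Big)^{-1/2}\le5^{-n''/2}.
\]
Because $\Pi$ is adapted to $I$, the kernel $(a,a')\mapsto\mathbf 1_{\mathcal E}F$ has rank at most $R$. Its trace norm is therefore at most $\sqrt R$ times its $L^2$ norm. Pair it with $\mathcal T$ and average over $\omega,\bar s,\bar w$. This gives $|\mathcal I(F)|\le C\sqrt R\,5^{-n''/8}$. Together with \eqref{low},
\[
R\ge c\tau^{-4}5^{n''/4}\ge\exp(c\sqrt K).\qedhere
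\]
\end{proof}

\section{Linear coordinates do not remove the coupling}
We now verify \eqref{hyp}. Two remarks on trees will be used.

First, we may add coordinates on which $F$ does not depend, attaching them one at a time above the root. At each new node other than a leaf, \eqref{sep} holds with one term.

Second, let an additive real weight on sets of leaves equal $1$ at the root and be less than $1/3$ on each leaf. Descend from the root, always to the heavier child, until the weight is at most $2/3$. We reach a node of weight in $[1/3,2/3]$, which is not a leaf. We call it \emph{balanced}.

\subsection{Arbitrary well-conditioned coordinates}
Assume the setting of Theorem \ref{main}, with $x_0=s_0$ and $k_*=0$. We extend operators to complex $L^2$, and write $\Pi_{kl}=(\Pi e_l,e_k)$ and $\Pi^*_{kl}=(\Pi^*e_l,e_k)$. Let $Q=\Z^2\cap[K/4,K/2]^2$.

\begin{prop}\label{split}
There is $A>0$ such that the following holds for large $K$. Let $\Pi$ be a real idempotent with $\|\Pi\|\le\beta$, and suppose that $\bar\pi=|Q|^{-1}\sum_{k\in Q}\Pi_{kk}$ has real part in $[1/3,2/3]$. Then some $x_*$ satisfies \eqref{hyp}.
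\end{prop}

\begin{proof}
Suppose that no such $x_*$ exists, with $A$ large. We show that $\bar\pi=\bar\pi^2+o(1)$ as $K\to\infty$, uniformly in $\Pi$. This contradicts $|\bar\pi(1-\bar\pi)|\ge1/9$.

\emph{Step 1: intertwining relations.} Let $H_0=H(x_0)$. For $q\ne0$ let $H_q=DH(x_0)[e_q]$. The function $g$ is invariant under translations and under $\xi\mapsto-\xi$. Hence $H_qe_k=m_q(k)e_{k+q}$, with real coefficients
\[
m_0(k)=\sigma_k^2D^2g(x_0)[e_k,e_{-k}],\qquad m_q(k)=\sigma_k\sigma_{k+q}D^3g(x_0)[e_q,e_k,e_{-k-q}]=m_{-q}(k+q).
\]
For any $H$ we have
\[
H\Pi-\Pi^*H=(1-\Pi^*)H\Pi-\Pi^*H(1-\Pi).
\]
Apply this at the points of the shock above $w=0$, $w=h\cos(q\cdot\xi)$ and $w=h\sin(q\cdot\xi)$, where $h=K^{-A/2}$ and $0<|q|\le K$. These points satisfy the first condition in \eqref{hyp}, so the second fails at each of them. Since $D\Gamma(0)=0$, taking difference quotients shows that, for all $|q|\le K$, the operator $H_q\Pi-\Pi^*H_q$ is within $O(K^{1-A/2})$ of an operator of rank at most $8n$.

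For matrices indexed by $(k,l)$, write $X\simeq Y$ if $X-Y$ is within $O(K^{-3})$, in operator norm, of a matrix of rank $O(n)$. We have obtained
\begin{equation}\label{inter}
m_q(k)\,\Pi_{kl}\simeq\Pi^*_{k+q,l+q}\,m_q(l),\qquad|q|\le K .
\end{equation}
Below we take submatrices and multiply, a bounded number of times, by diagonal matrices of norm at most $K^C$, with $C$ depending only on $\gamma$. We fix $A$ so large that all resulting relations hold in the sense of $\simeq$. If $X\simeq0$ has at most $K^2$ rows and norm $O(\beta)$, then its trace norm satisfies $\|X\|_1\le Cn\beta$.

Let $\Omega=\{k:K^{7/8}\le|k|\le2K^{9/8}\}$. Recall that $[p]s_0\ne0$. For $k,q,k+q\in\Omega$, Lemma \ref{curv} therefore determines $m_0(k)$ and $m_q(k)$ with relative error $O(K^{-5/4})$. In particular their moduli are at least $K^{-C}$. Eliminate $\Pi^*$ between the relations \eqref{inter} for $q$ and for $0$. For $K^{7/8}\le|q|\le K$ and $k,l\in\Omega\cap(\Omega-q)$ this gives
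\begin{equation}\label{shift}
\Pi_{k+q,l+q}\simeq X_q(k)\,\Pi_{kl}\,X_q(l)^{-1},\qquad X_q(k)=\frac{m_q(k)}{m_0(k+q)} .
\end{equation}

\emph{Step 2: the diagonal is almost constant.} Restrict \eqref{shift} to $k,l\in Q\cap(Q-q)$. There the ratios $X_q(k)/X_q(l)$ are bounded, so the difference of the two sides has trace norm $O(n\beta)$. Taking its diagonal gives
\[
\sum_{k\in Q\cap(Q-q)}|\Pi_{k+q,k+q}-\Pi_{kk}|\le Cn\beta .
\]
Sum over $q$, using the trivial bound $C\beta K^2$ for the $O(K^{7/4})$ shifts with $|q|<K^{7/8}$. We get $|Q|^{-1}\sum_{k\in Q}|\Pi_{kk}-\bar\pi|\le C\beta K^{-1/4}$, and hence
\begin{equation}\label{const}
|Q|^{-1}\sum_{k\in Q}\Pi_{kk}^2=\bar\pi^2+O(\beta^2K^{-1/4}).
\end{equation}

\emph{Step 3: multipliers that separate frequencies.} Let $q$ range over the four vectors $(\pm K,0)$, $(0,\pm K)$. Let $\Omega'$ consist of those $l$ with $|l|\le K^{9/8}$ whose distance from $0$ and from these four vectors is at least $K^{7/8}$. Then $Q\subset\Omega'$. Composing \eqref{shift} for $q$ and $-q$ gives, on $Q\times\Omega'$,
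\begin{equation}\label{comm}
\big(D_q(k)-D_q(l)\big)\Pi_{kl}\simeq0,\qquad D_q(k)=\frac{m_q(k)^2}{m_0(k)m_0(k+q)} .
\end{equation}
The factors $\sigma_k$ cancel in $D_q$. By Lemma \ref{curv}, for $k\in\Omega'$,
\[
D_q(k)=\frac4{s_0^2}\,\Phi_{q/K}(k/K)+O(K^{-5/4}),\qquad \Phi_e(v)=\frac{|v|^2|v+e|^2}{(1+|v|^2+|v+e|^2)^2}.
\]
Let $\Phi:\R^2\to\R^4$ collect the four functions $\Phi_e$. We claim that
\begin{equation}\label{bilip}
|\Phi(v)-\Phi(v')|\ge c\min(|v-v'|,1),\qquad v\in[\tfrac14,\tfrac12]^2,\quad v'\in\R^2 .
\end{equation}
Put $t_e=v\cdot e/(1+|v|^2)$. Then
\[
\Phi_e=\frac{|v|^2}{4(1+|v|^2)}\,\frac{1+2t_e}{(1+t_e)^2},\qquad \frac{d}{dt_e}\log\frac{\Phi_e}{\Phi_{-e}}=\frac{12t_e^2}{(1-4t_e^2)(1-t_e^2)} .
\]
Where all four components are positive, their ratios therefore determine $v/(1+|v|^2)$, and $\Phi_e$ then determines $|v|$. So a value taken by $\Phi$ on the square has no other preimage in $\R^2$. It also differs from the limit $(\frac14,\frac14,\frac14,\frac14)$ at infinity. On the square $t_e\ne0$ and $|v|<1$, so $D\Phi$ is injective there. Compactness of $\R^2\cup\{\infty\}$ now gives \eqref{bilip}.

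It follows that $D=(D_q)_q\in\R^4$ satisfies $|D(k)-D(l)|\ge c/K$ for $k\in Q$ and $l\in\Omega'\setminus\{k\}$.

\emph{Step 4: the off-diagonal part is small.} Let $\Pi'$ be the $Q\times\Omega'$ block of $\Pi$. Since $D$ is bounded, \eqref{comm} gives $\|D_q\Pi'-\Pi'D_q\|_1\le Cn\beta$. By Duhamel's formula,
\[
\|e^{i\lambda\cdot D}\Pi'e^{-i\lambda\cdot D}-\Pi'\|_1\le C|\lambda|n\beta,\qquad\lambda\in\R^4 .
\]
Integrate against $K^{-4}\varphi(\lambda/K)$, where $\varphi$ is a fixed Schwartz function of integral one whose Fourier transform is supported in a sufficiently small ball. By Step 3 this keeps the entries with $k=l$ and removes all others. Thus the off-diagonal part of $\Pi'$ has trace norm $O(Kn\beta)$.

\emph{Step 5: idempotence.} We have $\sum_{k\in Q}\Pi_{kk}=\sum_{k\in Q}\sum_l\Pi_{kl}\Pi_{lk}$. Split the sum over $l$ into three parts, and use $|\operatorname{tr}XY|\le\|X\|_1\|Y\|$.
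\begin{itemize}
\item By Step 4, the indices $l\in\Omega'$ contribute $\sum_{k\in Q}\Pi_{kk}^2+O(Kn\beta^2)$.
\item There are $O(K^{7/4})$ other indices with $|l|\le K^{9/8}$. They contribute $O(K^{7/4}\beta^2)$.
\item For $k\in Q$ and $|l|>K^{9/8}$, relation \eqref{inter} gives $\Pi_{kl}\simeq m_0(k)^{-1}\Pi^*_{kl}m_0(l)$. By \eqref{D2} the last matrix has norm at most $C\beta K^{-(2\gamma+2)/8}\le C\beta/K$. This block of $\Pi$ thus has trace norm $O(K\beta)$, and contributes $O(K\beta^2)$.
\end{itemize}
All three errors are $o(K^2)$. With \eqref{const} we obtain $\bar\pi=\bar\pi^2+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Lemma \ref{exist} provides $s_0$, and $|\bar x-s_0|<\sigma$ makes it an inner point. Take $A$ from Proposition \ref{split} and $B$ from Proposition \ref{rank}. Put $K=\lfloor\eps^{-1/(3B)}\rfloor$. For small $\eps$, Lemma \ref{reduce} gives $\E[\mathbf 1_\N|F-F^*|^2]\le K^{-B}$. For small $c$, the hypothesis gives $\kappa\le K^{1/11}$.

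The operator $S^2$ is comparable to the covariance of $x$. After rescaling the coordinates, the vectors $h_i=S\psi_i$ therefore have a Gram matrix with spectrum in $[1,C\kappa]$. Add coordinates whose vectors $h_i$ are orthonormal and orthogonal to the original ones, until the span contains $\phi_{\pm k}$ for all $k\in Q$. The spectral bounds persist. Let $(h_i^\sharp)$ be the dual basis of this span, and put
\[
\Pi_I=\sum_{i\in I}(\,\cdot\,,h_i)\,h_i^\sharp .
\]
This idempotent is adapted to $I$, and $\|\Pi_I\|\le\sqrt{C\kappa}\le\beta$.

The weight $|Q|^{-1}\operatorname{Re}\sum_{k\in Q}(\Pi_I)_{kk}$ is additive in $I$. It equals $1$ at the root and is at most $\beta/|Q|$ on a leaf. Apply Propositions \ref{split} and \ref{rank} at a balanced node. They give $R\ge\exp(c\sqrt K)$, which is the claim after decreasing $c$.
\end{proof}

\subsection{General actuators in Karhunen--Lo\`eve coordinates}
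\begin{proof}[Proof of Theorem \ref{general}]
Truncating $w_0$ and adjusting $s_0$, we may assume that the inner regular shock $x_0$ is a trigonometric polynomial. We first arrange that $[p]x_0$ has nonzero Fourier coefficients at two linearly independent frequencies.

Along the shock, the coefficient at frequency $q$ is the analytic function $x\mapsto Dg(x)[xe_{-q}]$. Choose $k_1$ with $Dg(x_0)[e_{k_1}]\ne0$. As $|q|\to\infty$, the shock has a complex tangent vector $e_{q+k_1}+o(1)$ at $x_0$. By \eqref{D2}, the derivative of the coefficient in that direction is $Dg(x_0)[e_{k_1}]+o(1)\ne0$. Fix two large independent frequencies $q_1,q_2$. A small displacement along the shock, in finitely many modes, makes both coefficients nonzero. We take the new point as $x_0$. There are then $\alpha_1,\alpha_2\in\{0,\pi/2\}$ with $\int[p]x_0\cos(q_i\cdot\xi+\alpha_i)\ne0$.

For $j$ in the grid $\{1,\dots,\lfloor cK\rfloor\}^2$, with $c$ small, put
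\[
\chi_j(\xi)=\sqrt2\cos\big(((K,K)+j_1q_1+j_2q_2)\cdot\xi+j_1\alpha_1+j_2\alpha_2\big).
\]
Up to sign these are distinct KL modes, with frequencies in $[K/2,3K/2]^2$. Since $[p]x_0$ is smooth, \eqref{D2} gives
\[
|D^2g(x_0)[\chi_j,\chi_{j'}]|\ \begin{cases}\ge cK^{-2},&|j-j'|=1,\\ \le CK^{-4},&|j-j'|\ge K^{1/5}.\end{cases}
\]
Add any missing $\chi_j$ to the coordinates. Take a balanced node $I$ for the weight that gives the fraction of the $\chi_j$ in $I$. The orthogonal projection $\Pi$ onto the modes in $I$ is adapted to $I$.

By the edge isoperimetric inequality for the square grid, at least $cK$ edges join $I$ to its complement. Choose $n$ of them at mutual distance at least $K^{1/5}$. This can be done greedily, since $K/K^{2/5}\gg n$. Their endpoints give an $n\times n$ submatrix of $D^2g(x_0)$ with diagonal entries at least $cK^{-2}$ in modulus and other entries $O(K^{-4})$. Hence
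\[
\sv_n\big(\Pi^*H(x_0)(1-\Pi)\big)\ge cK^{-2\gamma-2}.
\]
So \eqref{hyp} holds with $x_*=x_0$ and $A=2\gamma+3$. Conclude by Lemma \ref{reduce} and Proposition \ref{rank}, with $K=\lfloor\eps^{-1/(3B)}\rfloor$.
\end{proof}

\section{Feedback laws of polynomial size}
The constructions in this section use familiar ideas. Storing a function whose minimizer is the control is the principle of max-plus methods \cite{McE} and of implicit policies \cite{Flo}. The gain from reading each variable many times is well known for branching programs \cite{BC}. We first recall the approximation result that we need.

\begin{theorem}[Chkifa--Cohen--Schwab \cite{CCS}, Cohen--DeVore \cite{CD}]\label{ccs}
Let $(v_j)$ be a sequence in a complex Banach space with $(\|v_j\|)\in\ell^p$, $0<p<1$. Let $h$ be holomorphic and bounded on an open set containing $\{\sum_jt_jv_j:t_j\in[-1,1]\}$. Then the coefficients of $t\mapsto h(\sum_jt_jv_j)$ in tensorized Legendre polynomials, normalized in the maximum norm, belong to $\ell^p$. For each $m$ there is a downward closed set of $m$ multi-indices whose partial sum has uniform error $O(m^{1-1/p})$.
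\end{theorem}

\begin{proof}[Proof of Theorem \ref{upper}]
(a) The optimal controls from $\K$ take values in a fixed interval $[-L,L]$. Under any control with values in this interval, the states at the sampling times lie in a box $\K'=\{|x_k|\le C\kk^{1-\gamma}\}$. Let $J_i(x,v)$ be the cost from the $i$th sampling time, $0\le i<n_t$, with state $x$ and remaining controls $v\in[-L,L]^{n_t-i}$.

Theorem \ref{ccs} applies to $J_i$ for every $p\in(2/(\gamma-1),1)$. It gives a polynomial $P_i$ with $m=O(\eps^{-a})$ product terms and error at most $\eps/(10n_t)$ on $\K'\times[-L,L]^{n_t-i}$. Its index set is downward closed, so the number of variables and the degrees are at most $m$. A sum of $m$ products is a tensor train of rank at most $m$.

Minimize $P_i(x,\cdot)$ over a grid of mesh $c\eps$, and apply the first value of the minimizer. The chosen sequence is $\eps/n_t$-optimal among controls with values in $[-L,L]$. This remains true if $P_i$ is evaluated with an additional error $\eps/(10n_t)$. By dynamic programming, the total excess cost is at most $\eps$.

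(b) Evaluate $P_i$ term by term and factor by factor, at one grid point after another. Fixed-point arithmetic with $O(\log(1/\eps))$ digits gives the accuracy needed in (a). Four registers suffice: the current product, the current sum, the best value and the best control. The computation thus has polynomially many memory states. It reads rounded KL coordinates in a predetermined order, polynomially many times. Each reading acts on the memory by a $0$--$1$ matrix that depends on one number. The control is therefore a tensor train of polynomial size in \emph{repeated} KL coordinates.

To remove the repetitions, suppose that $x_k$ is read $M$ times in all. Take an orthogonal $M\times M$ matrix whose first column is constant. Apply it to $\phi_k$ and to $M-1$ further Fourier modes, reserved for this $k$, with frequencies between $K'$ and $2K'$. This gives $M$ orthonormal functions. On $\K'$, each of their coordinates $z$ satisfies
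\[
|\sqrt M\,z-x_k|\le CM(K')^{1-\gamma}.
\]
If $K'$ is a large enough power of $1/\eps$, there are enough modes for all $k$, and each $z$ can replace one reading of $x_k$. All frequencies used are at most $2K'$, so $\kappa$ is polynomially bounded.

(c) Round each of the at most $m$ coordinates in (a) to one of $\eps^{-C}$ values, and tabulate the control. The table has $\eps^{-Cm}$ entries, which bounds its rank.
\end{proof}

\section*{Concluding remarks}
Fast algebraic decay of the POD eigenvalues does not imply moderate tensor ranks for the optimal feedback. For the Allen--Cahn problem of Theorem \ref{main}, the cost is analytic, and with a fixed number of sampling times it has approximations of polynomial rank. Minimizing over the control raises the rank to $\exp(\eps^{-c})$ in every well-conditioned system of linear coordinates. For problems with competing optimal strategies, this is a reason to compress before minimizing.

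The results are asymptotic, and the exponent $c$ obtained here is small. They do not contradict the success of tensor methods at moderate tolerances, or for smooth suboptimal laws such as the state-dependent Riccati feedback used in \cite{DKS}. The excess cost bound concerns a fixed sampling period, and nonlinear reductions are not covered. We have not treated the Burgers or Navier--Stokes equations. Proposition \ref{rank} uses the dynamics only through the analytic shock \eqref{jump} and the curvature condition \eqref{hyp}, so these are the two properties to verify for a fluid problem.

\end{document}
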